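# Estimation in the convolution structure density model: can clean observations hurt?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the convolution structure density model a fraction $1-\alpha$ of the observations is free of noise, but one does not know which. The minimax $\mathbb L_p$-risk over bounded anisotropic Nikol'skii classes is known for fixed $\alpha$, and its exponent jumps at $\alpha=1$. We ask whether $\alpha=1$ is the worst case. For symmetric, moderately ill-posed noise we find the risk uniformly in $\alpha$, up to logarithms, on the whole scale of classes, and it is monotone. For noise with independent Gamma coordinates of shapes $\mu_j$, the same formula holds near $\alpha=1$ if and only if no sum $\pm\mu_1\pm\dots\pm\mu_d$ equals $2$ modulo $4$. Otherwise a vanishing fraction of clean observations can slow the minimax rate by a power of $n$. For exponential errors this happens exactly in even dimension. In this resonant case we determine the risk if $d=1$, if $p\le2$, or if all norm indices of the class are at least $p\wedge 2d/(d-1)$.

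## 1. Introduction

Let $Z_i=X_i+B_iY_i$, $i=1,\dots,n$, with all variables independent. The $X_i\in\mathbb R^d$ have an unknown density $f$, and the $Y_i$ have a known density $g$. The unobserved labels $B_i$ are Bernoulli with known parameter $\alpha$. The density of $Z_i$ is then
$$\mathfrak p=(1-\alpha)f+\alpha\,f\star g .$$
With $\check u(t)=\int u(x)e^{-i\langle t,x\rangle}dx$, this reads
$$\check{\mathfrak p}=m\check f,\qquad m=\varepsilon+\alpha\check g,\qquad \varepsilon=1-\alpha .$$

Fix $p\in(1,\infty)$, $\vec\beta\in(0,\infty)^d$, $\vec r\in[1,\infty]^d$, $\vec L\in[1,\infty)^d$, $Q>0$ and integers $k_j>\beta_j$. Let $\mathbb F$ be the set of probability densities bounded by $Q$ that lie in the Nikol'skii class $\mathbb N_{\vec r,d}(\vec\beta,\vec L)$:
$$\|f\|_{r_j}\le L_j,\qquad \|\Delta^{k_j}_{u,j}f\|_{r_j}\le L_j|u|^{\beta_j},\qquad u\in\mathbb R,\ j=1,\dots,d .$$
Here $\Delta^k_{u,j}$ is the difference of order $k$ and step $u$ in the $j$th variable. We study
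$$\phi_n(\alpha)=\inf_{\hat f}\mathcal R_n[\hat f],\qquad \mathcal R_n[\hat f]=\sup_{f\in\mathbb F}\big(\mathbb E_f\|\hat f-f\|_p^p\big)^{1/p}.$$

Throughout, $\ell=\ln n$ and $n$ is large. Constants $c,C$ may depend on $g$, $p$ and $\mathbb F$, but never on $n$ or $\alpha$. We write $A\preceq B$ for $A\le C\ell^CB$, and $A\approx B$ for $A\preceq B\preceq A$. The sign $\asymp$ means equality up to constants.

### 1.1. Uniformity in $\alpha$

Lepski and Willer (2017a,b) found an explicit exponent $\rho(\alpha)$ such that $\phi_n(\alpha)$ is $n^{-\rho(\alpha)}$ up to logarithms for each fixed $\alpha$. For $\alpha<1$ they require $\inf|m|>0$. The exponent has only two values: that of direct estimation for all $\alpha<1$, and that of deconvolution for $\alpha=1$. Their upper bounds degenerate as $\alpha\to1$.

One expects the risk to move monotonically from one rate to the other. With observed labels it would, since noise could be added to the clean observations. With hidden labels this argument fails. So we ask: *what is the risk inside the jump, and is complete contamination the worst case?*

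A heuristic shows why it need not be. Let $d=1$ and $g(x)=xe^{-x}1_{x>0}$. Then $m$ has no real zero for any $\alpha$. The noise multiplies an oscillation of high frequency $T$ by $-T^{-2}+O(T^{-3})$. A fraction $\varepsilon=T^{-2}$ of clean observations cancels the main term, so the oscillation becomes $T$ times fainter than in pure deconvolution.

### 1.2. Historical notes

*Fixed $\alpha$.* Partial contamination was introduced by Hesse (1995) and studied further by Yuan and Chen (2002) and Lepski (2016). Anisotropic classes were treated by Goldenshluger and Lepski (2014) for $\alpha=0$, and by Comte and Lacour (2013) and Rebelles (2016) for $\alpha=1$. The closest work is Lepski and Willer (2017a,b), whose logarithmic factors for fixed $\alpha$ are more precise than ours.

*Other error laws.* Hall and Meister (2007), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021) study a fixed univariate error law whose characteristic function has zeros. In Delaigle and Meister (2008) each observation has its own known error law, which corresponds to observed labels. Durot and Mukherjee (2024) let the scale of the noise tend to zero. To our knowledge, the regime $\alpha\to1$ with hidden labels has not been studied.

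*Methods.* Bounding a risk by a modulus of continuity is classical; see Donoho et al. (1995). Section 4.2 combines minimum distance estimation (Yatracos, 1985), Maurey's empirical method (Pisier, 1981), the median of means (Nemirovsky and Yudin, 1983) and the dyadic decomposition of Tomas (1975). Inequality (4.3) is a form of the Agmon–Hörmander trace inequality.

### 1.3. Assumptions on the function $g$

For $J\subseteq\{1,\dots,d\}$ put $\mathfrak D^J=\prod_{j\in J}\partial/\partial t_j$. We always assume moderate ill-posedness, essentially as Lepski and Willer do for $\alpha=1$.

**Assumption 1.** For some $\vec\mu\in(0,\infty)^d$, $|\check g(t)|\asymp\prod_j(1+t_j^2)^{-\mu_j/2}$. Each $\mathfrak D^J\check g$ is continuous and bounded by $C|\check g|$.

Call $g$ *sectorial* if $|\arg\check g|\le\pi-c$. This includes every symmetric $g$ satisfying Assumption 1, because then $\check g>0$.

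Call $g$ a *Gamma noise* if $\check g(t)=\prod_j(1+it_j)^{-\mu_j}$. A Gamma noise is *resonant* if
$$\sum_j\mathbf e_j\mu_j\in2+4\mathbb Z\quad\text{for some }\mathbf e\in\{-1,1\}^d. \tag{1.1}$$

Upper bounds are proved for $\alpha\in[\alpha_0,1]$. Here $\alpha_0=0$ for sectorial noise and for Gamma noise with $\sum\mu_j\le2$. For other Gamma noises, $\alpha_0<1$ depends only on $\vec\mu$.

### 1.4. Lower bounds for the minimax $\mathbb L_p$-risk

For $h\in(0,1]^d$ put
$$V_h=\prod_jh_j,\qquad h^\mu=\prod_jh_j^{\mu_j},\qquad R_h=\frac1{\max_jh_j},\qquad \sigma_h^2=\frac1{nV_h(\varepsilon+h^\mu)^2}.$$
A triple $(a,V,h)$ describes an oscillation of height $a$ and wavelengths $h_j$ on a set of volume $V$. Call it *admissible* if
$$0<a\le1,\qquad V_h\le V\le1/a,\qquad aV^{1/r_j}\le h_j^{\beta_j}\quad\text{for all }j.$$
Consider the supremum of $aV^{1/p}$ over admissible triples satisfying
$$a^2(V\vee1)\le G\,\sigma_h^2 . \tag{1.2}$$
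If $h^\mu\ne\varepsilon$, the gain $G$ is always $1$. If $h^\mu=\varepsilon$, the three choices
$$G=1,\qquad G=R_h\wedge(V/V_h)^{1/d},\qquad G=R_h$$
define three suprema $\psi_n(\alpha)\le\underline\psi_n(\alpha)\le\overline\psi_n(\alpha)$. In logarithmic variables, each reduces up to constants to finitely many linear programmes.

**Theorem 1.** *The following hold uniformly in $\alpha\in[0,1]$.*

1. *$\phi_n(\alpha)\succeq\psi_n(\alpha)$.*
2. *If $g$ is a resonant Gamma noise, then $\phi_n(\alpha)\succeq\underline\psi_n(\alpha)$.*
3. *If in addition*
$$\min_jr_j\ge p\wedge\frac{2d}{d-1}, \tag{1.3}$$
*then $\phi_n(\alpha)\succeq\overline\psi_n(\alpha)$.*

## 2. Adaptive estimation over the scale of anisotropic Nikol'skii classes

### 2.1. Selection rule

Fix an even $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Let $\mathcal H=\{1,\frac12,\frac14,\dots\}$. For $h\in\mathcal H^d$ put
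$$\check K_h(t)=\prod_j\big[\chi(h_jt_j)-1_{h_j<1}\,\chi(2h_jt_j)\big],\qquad f_h=K_h\star f .$$
Then $f=\sum_hf_h$, and $\check K_h$ is supported in
$$\Omega_h=\big\{t:\ \tfrac12\, 1_{h_j<1}\le|h_jt_j|\le2\ \text{ for all }j\big\}.$$

Call $h$ *critical* if $g$ is a resonant Gamma noise, $\varepsilon/C_1\le h^\mu\le C_1\varepsilon$ and $R_h\ge R_0$. The constants $C_1$ and then $R_0$ are chosen large, depending only on $\vec\mu$. Put $G_h=R_h$ for critical $h$ and $G_h=1$ otherwise. Write
$$s_h^2=G_h\sigma_h^2,\qquad \|u\|_*=\|u\|_2\vee\|u\|_\infty .$$

If $s_h>1$, put $\hat f_h=0$. Otherwise define
$$\tilde f_h=\frac1n\sum_iM_h(\cdot-Z_i),\qquad \check M_h=\frac{\check K_h}{m}\,1\big\{|m|>n^{-1/2}(\varepsilon+h^\mu)\big\},$$
$$\mathcal E_h(u)=\sup\big\{\|e\|_p:\ |e|\le2|u|,\ \|e\|_*\le2\ell^2s_h\big\}.$$
Let $\hat f_h$ minimize $\mathcal E_h(u)$, up to $1/n$, subject to $\|u-\tilde f_h\|_*<\ell^2s_h$ and $\|u\|_p<\ell$. If there is no such $u$, put $\hat f_h=0$. The estimator is $\hat f=\sum_h\hat f_h$. It does not depend on $\vec\beta,\vec r,\vec L,Q$.

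Since $\mathcal E_h$ is Lipschitz on $\mathbb L_p$, we may let $u$ range over a countable dense subset of $\mathbb L_p\cap\mathbb L_2\cap C_0$. This makes $\hat f$ measurable.

### 2.2. Main results

#### 2.2.1. Non-resonant case

**Theorem 2.** *Let $g$ be sectorial or a non-resonant Gamma noise. Then, for all $p,\vec\beta,\vec r$ and uniformly in $\alpha\in[\alpha_0,1]$,*
$$\mathcal R_n[\hat f]\approx\phi_n(\alpha)\approx\psi_n(\alpha).$$

$\mathbf{1^0}.$ The function $\psi_n$ is nondecreasing in $\alpha$. So, up to logarithms, clean observations do not hurt in this case.

$\mathbf{2^0}.$ In computing $\psi_n$ one may take $h_j=(aV^{1/r_j})^{1/\beta_j}$. For $i=0,1$ put
$$\frac1{\beta(i)}=\sum_j\frac{2i\mu_j+1}{\beta_j},\qquad \frac1{\omega(i)}=\sum_j\frac{2i\mu_j+1}{\beta_jr_j}.$$
Up to a factor $4$, (1.2) becomes the pair of constraints
$$n(V\vee1)\,a^{2+1/\beta(1)}V^{1/\omega(1)}\le1,\qquad n\varepsilon^2(V\vee1)\,a^{2+1/\beta(0)}V^{1/\omega(0)}\le1 .$$
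Either constraint alone gives the four zones of Lepski and Willer. They correspond to $V=1/a$ (tail), $V=1$ (dense), and $V=V_h$ or $a=1$ (sparse). Hence $\phi_n(\alpha)\preceq n^{-\rho(1)}\wedge(n\varepsilon^2)^{-\rho(0)}$.

$\mathbf{3^0}.$ When both constraints are active, a new zone appears in which the risk is smaller than both of these rates. For Laplace noise with $d=1$, $\beta=r=1$ and $p=2$,
$$\phi_n^2(\alpha)\approx n^{-1/5}\wedge n^{-1/2}\varepsilon^{-3/4}\wedge(n\varepsilon^2)^{-2/3}.$$
The middle term is the smallest for $n^{-2/5}<\varepsilon<n^{-2/7}$.

#### 2.2.2. Resonant case

**Theorem 3.** *Let $g$ be a resonant Gamma noise. The following hold uniformly in $\alpha\in[\alpha_0,1]$.*

1. *$\mathcal R_n[\hat f]\preceq\overline\psi_n(\alpha)$. Hence $\phi_n(\alpha)\approx\overline\psi_n(\alpha)$ under (1.3).*
2. *If $d=1$ or $p<2$, then $\phi_n(\alpha)\approx\underline\psi_n(\alpha)$.*
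3. *If $p=2$, then $\phi_n(\alpha)=n^{o(1)}\underline\psi_n(\alpha)$.*

**Corollary.** *Let $g$ be a resonant Gamma noise, and put*
$$\bar\beta=\max_j\beta_j,\qquad x_n=n^{-1/(2+1/\beta(1)+1/\bar\beta)},\qquad \alpha_n=1-x_n^{\sum_j\mu_j/\beta_j}.$$
*Then $\phi_n(\alpha_n)\succeq x_n$ for all $p$ and $\vec r$. If $r_1=\dots=r_d=p\ge2$, then $\sup_{\alpha\ge\alpha_0}\phi_n(\alpha)\approx x_n$.*

$\mathbf{1^0}.$ In the dense zone of the deconvolution problem, $\phi_n(1)\approx n^{-1/(2+1/\beta(1))}$. Throughout that zone, a vanishing fraction of clean observations therefore costs a power of $n$. For independent exponential errors, (1.1) holds exactly when $d$ is even. By Theorem 2 there is no such cost when $d$ is odd.

$\mathbf{2^0}.$ For $g(x)=xe^{-x}1_{x>0}$ and $p=r=2$, we obtain for all $\alpha\in[0,1]$
$$\phi_n^2(\alpha)\approx\Big[n^{-\frac{2\beta}{2\beta+5}}\wedge(n\varepsilon^2)^{-\frac{2\beta}{2\beta+1}}\Big]\vee\Big[\varepsilon^\beta\wedge\frac1{n\varepsilon^3}\Big].$$
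The maximum is $n^{-2\beta/(2\beta+6)}$, attained at $\varepsilon=n^{-1/(\beta+3)}$.

$\mathbf{3^0}.$ Neither $\underline\psi_n$ nor $\overline\psi_n$ is always the answer. For the same noise with $\beta=r=1$, $p=2$ and $\varepsilon=n^{-1/3}$, the squared risk is $\underline\psi_n^2\asymp n^{-2/9}$ up to logarithms, while $\overline\psi_n^2\asymp n^{-1/6}$. For bivariate exponential noise with $\beta_j=\frac12$, $r_j=4$, $p=6$ and $\varepsilon=n^{-2/7}$, one has $\phi_n^6\succeq n^{-2/7}$, while $\underline\psi_n^6\preceq n^{-1/3}$. In the second example the least favourable perturbations are waves that focus on a small set.

#### 2.2.3. General noise

Under the standard assumptions alone, the damage is not limited to a power of $n$.

**Theorem 4.** *Let $d=1$ and $0<\eta_n\to0$. There are $\alpha_n\to1$ and a bounded density $g$ with finite variance such that:*

- *$g$ satisfies Assumption 1 with $\mu=2$;*
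- *$\inf|m|>0$ for every $\alpha<1$;*
- *$\phi_n(\alpha_n)\ge\eta_n$ for all large $n$.*

#### 2.2.4. Open problems

*The remaining range.* For resonant noise with $d\ge2$, $p>2$ and (1.3) violated, we prove only $\underline\psi_n\preceq\phi_n\preceq\overline\psi_n$.

*Logarithms and adaptation.* The exact logarithmic factors are not determined. The estimator behind assertions 2 and 3 of Theorem 3 uses the parameters of the class.

## 3. Proofs of Theorems 1–4

### 3.1. Auxiliary statements

Products and quotients of vectors are taken coordinatewise. "With overwhelming probability" (w.o.p.) means that the exceptional probability is smaller than any power of $1/n$, uniformly in $f$, $\alpha$ and $h$.

A function $u$ with spectrum in $\prod_j[-3/h_j,3/h_j]$ equals its convolution with a fixed Schwartz function dilated by $h$. This gives the Nikol'skii and Bernstein inequalities
$$\|u\|_\infty\le CV_h^{-1/q}\|u\|_q,\qquad \|\partial_j^ku\|_q\le C_kh_j^{-k}\|u\|_q,\qquad1\le q\le\infty. \tag{3.1}$$

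Let $\mathcal U_h$ be the set of real $u$ with spectrum in $\Omega_h$ such that $\|u\|_1\vee\|u\|_\infty\le C_2$ and $\|u\|_{r_j}\le C_2h_j^{\beta_j}$ for all $j$. For $C_2$ large, $f_h\in\mathcal U_h$. Indeed, if $h_j<1$, the $j$th factor of $\check K_h$ divided by $(e^{ih_jt_j}-1)^{k_j}$ is a dilate of a fixed $C_c^\infty$ function.

For Gamma noise and $0<\alpha<1$ write
$$m=\varepsilon(1+e^{\theta-i\vartheta}),\qquad \theta=\ln(\alpha|\check g|/\varepsilon),\qquad \vartheta=\sum_j\mu_j\arctan t_j .$$
Wherever $\theta$ is bounded,
$$|m|\asymp\varepsilon\big[|\theta|+\operatorname{dist}(\vartheta,\pi+2\pi\mathbb Z)\big]. \tag{3.2}$$
Moreover,
$$\vartheta=\frac\pi2\sum_j\mu_j\operatorname{sgn}t_j-\sum_j\mu_j\arctan(1/t_j). \tag{3.3}$$

The lemmas below are proved in the Appendix, and the propositions in Section 4.

**Lemma 1.** *Let $g$ be sectorial or Gamma, and let $\alpha\ge\alpha_0$. For $h\in\mathcal H^d$ and $\delta>0$,*
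$$\big|\{t\in\Omega_h:\ |m(t)|\le\delta(\varepsilon+h^\mu)\}\big|\le CG_h\delta^2/V_h .$$

**Lemma 2.** *Let $|e|\le2|u|$ with $u\in\mathcal U_h$, and let $\|e\|_p\ge1/n$. There is $a>0$ such that, with $V=|\{|e|>a\}|$, the triple $(ca,V\vee V_h,h)$ is admissible and*
$$\|e\|_p^p\le C\ell a^pV,\qquad a^2(V\vee1)\le\|e\|_*^2 .$$

**Lemma 3.** *Let $nV_h\ge\frac14$, and let $M\in\mathbb L_2$ be real with spectrum in $\Omega_h$. Then, w.o.p.,*
$$\Big\|\frac1n\sum_iM(\cdot-Z_i)-M\star\mathfrak p\Big\|_*\le\ell^{5/4}n^{-1/2}\|M\|_2 .$$

**Lemma 4.** *Let $g$ be Gamma, $R_h\ge4$ and $R\ge1$. Fix a Schwartz function $\varphi$ on $\mathbb R$ and a smooth $\zeta$ supported in $\mathcal O=\{z:\frac13\le|z_j|\le3\text{ for all }j\}$. Define $D$ by $\check D(t)=\zeta(ht)\varphi(R\theta(t))$. Then, for every $N$,*
$$|D(x)|\le\frac{C_N}{RV_h}\,(1+|x/h|)^{-\frac{d-1}2}\,(1+|x/h|/R)^{-N}.$$
*If $\check\varphi$ has compact support not containing $0$, then $\|D\|_\infty\le CV_h^{-1}R^{-(d+1)/2}$.*

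**Proposition 1.** *Let $(a,V,h)$ be admissible, with $aV^{1/p}\ge1/n$ and $a^2(V\vee1)\le R\sigma_h^2$. Then $\phi_n(\alpha)\succeq aV^{1/p}$ in each of the following cases.*

(i) *$R=1$.*

(ii) *$g$ is a resonant Gamma noise, $h^\mu=\varepsilon$, $R_0\le R\le R_h$ and $V\ge R^dV_h$.*

(iii) *As in (ii), but with $V<R^dV_h$, $d\ge2$ and $\min_jr_j\ge2d/(d-1)$.*

**Proposition 2.** *Let $d=1$ or $p<2$, let $\alpha\ge\alpha_0$, and let $h$ be critical with $\sigma_h\le1$. There is an estimator $\bar f_h$ with values in $\mathcal U_h$ such that $\|\bar f_h-f_h\|_p\preceq\underline\psi_n(\alpha)$ w.o.p.*

### 3.2. Proof of Theorem 1

The triple $(\frac12n^{-1/2},1,(1,\dots,1))$ shows that $\psi_n\ge\frac12n^{-1/2}$. So only triples with $aV^{1/p}\ge1/n$ matter.

Triples with gain $G<R_0$ are covered by Proposition 1(i), after dividing $a$ by a constant. For the others take $R=G$. Case (ii) gives assertion 2. Cases (ii) and (iii) give assertion 3 when $d\ge2$ and all $r_j\ge2d/(d-1)$.

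If all $r_j\ge p$, then $\underline\psi_n=\overline\psi_n$. Indeed, a triple with $V<1$ can be replaced by $(aV^{1/p},1,h)$, and $(V/V_h)^{1/d}\ge R_h$ whenever $V\ge1$. ∎

### 3.3. Proofs of Theorems 2 and 3 and of the Corollary

$\mathbf{1^0}.$ Interpolation gives $\|f_h\|_p\le C(\min_jh_j)^c$. So the $h$ with $V_h\le n^{-C}$ contribute at most $1/n$ in total, and $O(\ell^d)$ values of $h$ remain. As $\|\hat f_h\|_p\le\ell$, it suffices to bound each $\|\hat f_h-f_h\|_p$ w.o.p.

$\mathbf{2^0}.$ Let $s_h\le1$, so that $nV_h\ge\frac14$. Summing Lemma 1 over dyadic $\delta$ gives $\|M_h\|_2^2\le C\ell ns_h^2$. By the same lemma, the Fourier transform of $\mathbb E\tilde f_h-f_h$ is supported on a set of measure at most $Cs_h^2$, and it is bounded by $1$. With Lemma 3 we get $\|\tilde f_h-f_h\|_*\le C\ell^{7/4}s_h$ w.o.p.

On this event $f_h$ satisfies the constraints of the selection rule, and $\|\hat f_h-f_h\|_*\le2\ell^2s_h$. Splitting $\mathbb R^d$ according to the larger of $|f_h|$ and $|\hat f_h|$ gives
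$$\|\hat f_h-f_h\|_p\le\mathcal E_h(f_h)+\mathcal E_h(\hat f_h)\le2\mathcal E_h(f_h)+1/n .$$
If $s_h>1$, then $\|f_h\|_p\le\mathcal E_h(f_h)$ by definition, so the final bound holds as well.

$\mathbf{3^0}.$ Decreasing $a$ preserves admissibility. Lemma 2 therefore yields
$$\mathcal E_h(f_h)\preceq n^{-1}+\sup\{aV^{1/p}:\ (a,V,h)\text{ admissible},\ a^2(V\vee1)\le G_h\sigma_h^2\}.$$
This is $\preceq\psi_n$ for non-critical $h$. A critical $h$ can be multiplied by a scalar of order one so that $h^\mu=\varepsilon$. This changes all constraints by constant factors, so the bound is then $\preceq\overline\psi_n$. With Theorem 1, this proves Theorem 2 and the first assertion of Theorem 3.

$\mathbf{4^0}.$ For the second assertion, replace $\hat f_h$ by $\bar f_h$ when $h$ is critical and $\sigma_h\le1$. If $\sigma_h>1$, then $\hat f_h=0$ and $\|f_h\|_*\le C\sigma_h$, so Lemma 2 gives $\|f_h\|_p\preceq\psi_n$.

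For $p=2$, take the estimator built for an index $q\in(\frac32,2)$ and truncate it to $[0,Q]$. Its error satisfies $\|e\|_2^2\le Q^{2-q}\|e\|_q^q$. Admissible triples with $aV^{1/q}\ge1/n$ have $V\le n^3$. Hence $\phi_n\preceq n^{C(2-q)}\underline\psi_n$ with an absolute constant $C$. Letting $q\to2$ proves the third assertion.

$\mathbf{5^0}.$ For the Corollary, apply Theorem 1 with $a=x_n/2$, $V=1$ and $h_j=x_n^{1/\beta_j}$. Conversely, let all $r_j=p\ge2$, and put $x=aV^{1/p}$ for a triple entering $\overline\psi_n$. Then $h_j\ge x^{1/\beta_j}$ and
$$x^2\le a^2(V\vee1)\le R_h/(nV_hh^{2\mu}).$$
These inequalities give $x\le x_n$. ∎

### 3.4. Proof of Theorem 4

Let $g_0(x)=\frac12xe^{-x}1_{x>0}+\pi^{-1}(1+x^2)^{-2}$. Then
$$\check g_0(t)=\tfrac12(1+it)^{-2}+\tfrac12(1+|t|)e^{-|t|},$$
which has negative imaginary part for $t>0$. Put $T_k=2^k$ and $z_k=\operatorname{Re}\check g_0(T_k)-i\delta_k$, with $0<\delta_k\le T_k^{-3}$. For $t\ge0$ define
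$$\check g(t)=\check g_0(t)+\sum_{k\ge k_0}\chi(t-T_k)\,[z_k-\check g_0(t)],\qquad \check g(-t)=\overline{\check g(t)} .$$

The $k$th term and its first four derivatives are $O(T_k^{-3})$. So $|g-g_0|\le CT_{k_0}^{-3}(1+x^2)^{-2}$. For large $k_0$, $g$ is thus a bounded density with finite variance, and it satisfies Assumption 1. By convexity $\operatorname{Im}\check g(t)<0$ for $t>0$. Hence $\inf|m|>0$ for every $\alpha<1$.

Define $\alpha^{(k)}$ by $1-\alpha^{(k)}+\alpha^{(k)}\operatorname{Re}z_k=0$. For this value of $\alpha$, $m=-i\alpha^{(k)}\delta_k$ on $[T_k-1,T_k+1]$. Let $\check K(t)=\chi(2t)$, and let $w$ be a sufficiently wide Cauchy density. The two functions
$$w(x)\pm cT_k^{-\beta}K(x)\cos(T_kx)$$
belong to $\mathbb F$, and their $\mathbb L_p$-distance is of order $T_k^{-\beta}$. The corresponding densities $\mathfrak p$ are within $C\delta_k$ in $\mathbb L_1$. The two-point bound gives $\phi_n(\alpha^{(k)})\ge c_0T_k^{-\beta}$ for $n\le c/\delta_k$, with constants independent of the $\delta_k$.

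Let $k(n)$ be the largest $k$ with $c_0T_k^{-\beta}\ge\eta_n$. Each $k$ equals $k(n)$ for finitely many $n$, so we can choose $\delta_k$ with $n\le c/\delta_k$ for all of them. Take $\alpha_n=\alpha^{(k(n))}$. ∎

## 4. Proofs of Propositions 1 and 2

### 4.1. Proof of Proposition 1

Admissibility and $aV^{1/p}\ge1/n$ imply $V\vee V_h^{-1}\le n^C$.

$\mathbf{1^0}.$ *The prior.* Let $\mathbf e$ be as in (1.1), and arbitrary in case (i). Fix an even smooth $\zeta\ge0$ that equals $1$ near $\pm\mathbf e$ and is supported within distance $\frac12$ of these points. Put
$$\check\Gamma(t)=\zeta(ht)\ \text{ in case (i)},\qquad \check\Gamma(t)=\zeta(ht)\chi(R\theta(t))\ \text{ otherwise}.$$
Let $s=R\wedge(V/V_h)^{1/d}$. Choose a centred box $B$ of volume $V$ whose sides satisfy $sh_j\le b_j\le(s/R)(V\vee1)^{1/d}$. In case (iii) this forces $b_j=sh_j$. With a Gaussian white noise $W$, put
$$U(x)=\lambda\int_B\Gamma(x-y)\,W(dy),\qquad \lambda=\ell^{-2}aR\,(V_h/s)^{1/2},\qquad v^2(x)=\operatorname{Var}U(x).$$
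The random function to be estimated is $w+U$, where $w$ is the product of $d$ Cauchy densities of scale $\Lambda=C_3(V\vee1)^{1/d}$.

$\mathbf{2^0}.$ *Its variance.* We claim that
$$v\ge c\,\ell^{-2}a\quad\text{on }B/2, \tag{4.1}$$
$$v(x)\le C_N\ell^{-2}a\,(1+|x/b|)^{-\frac{d-1}2}\big(1+(s/R)|x/b|\big)^{-N}. \tag{4.2}$$
In case (i), $\Gamma$ is a dilate of a fixed Schwartz function that is positive at $0$, and both bounds are immediate. Otherwise (4.2) follows by integrating the square of the pointwise bound of Lemma 4 over $B$.

For (4.1), note that $\theta(\mathbf e/h)$ is small when $R_0$ is large. So the surface $\{z:\theta(z/h)=0\}$ crosses the region where $\zeta=1$. Fix a nonzero smooth $\Psi\ge0$ supported in $\{|y|\le\frac14\}$, with $\check\Psi\ge0$. For $x\in B/2$,
$$\int_B\Gamma^2(x-y)\,dy\ge c\int\Gamma^2(y)\Psi\Big(\frac y{sh}\Big)dy=\frac{c's^d}{V_h}\iint\check\Gamma(z/h)\check\Gamma(z'/h)\check\Psi(s(z-z'))\,dz\,dz'.$$
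The integrand is nonnegative. It is at least $c$ when $z,z'$ lie near $\mathbf e$ in the layer $|\theta(\cdot/h)|\le1/R$ and $|z-z'|\le c/s$. Since $s\le R$, such pairs have measure at least $cR^{-2}s^{1-d}$. This proves (4.1).

$\mathbf{3^0}.$ *Membership in $\mathbb F$.* By (4.2), $\|v\|_{r_j}\le C\ell^{-1}aV^{1/r_j}$. In case (iii) this uses $r_j(d-1)/2\ge d$. So $\mathbb E\|U\|_{r_j}=o(h_j^{\beta_j})$ when $r_j<\infty$.

Next, (4.2) gives $\|v/w\|_\ell\le C\ell^{-2}a(V\vee1)$. Since $w(x-y)\le Cw(x)(1+|y|)^{2d}$, the proof of (3.1) gives $\|U/w\|_\infty\le C\|U/w\|_\ell$. Hence
$$\mathbb E\|U/w\|_\infty\le C\ell^{-3/2}a(V\vee1)=o(1).$$
This also gives $\mathbb E\|U\|_\infty=o(a)$, which covers $r_j=\infty$.

By (3.1), $\|\Delta^{k_j}_{u,j}U\|_{r_j}\le C|u/h_j|^{\beta_j}\|U\|_{r_j}$. Also $\int U=0$, because $\check\Gamma$ vanishes near $0$. For $C_3$ large, the event
$$\mathcal A=\{w+U\in\mathbb F,\ |U|\le w/2\}$$
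therefore has probability tending to one. On $\mathcal A$ the density of the observations is at least $cw$.

$\mathbf{4^0}.$ *Information.* Let $\Sigma$ be the support of $\check\Gamma$. For every $J$,
$$|\mathfrak D^J(m\check\Gamma)|\le CR^{-1}(\varepsilon+h^\mu)\,1_\Sigma .$$
In case (i) this follows from Assumption 1. Otherwise (1.1), (3.2) and (3.3) give $|m|\le C\varepsilon/R$ on $\Sigma$. There the derivatives of $\check g$ are $O(\varepsilon/R_h)$, and those of $\check\Gamma$ are bounded because $Rh_j\le1$.

For $\kappa$ supported in $B$ we have
$$\|1_\Sigma\check\kappa\|_2^2\le C(s/R)\|\kappa\|_2^2 . \tag{4.3}$$
If $s=R$, this is Plancherel's identity. Otherwise $b_1=sh_1$, and each section of $\Sigma$ in the direction $t_1$ has length at most $C/(Rh_1)$. Then (4.3) follows from Cauchy–Schwarz in $x_1$ and Plancherel in the other variables.

Let $\|\kappa\|_2=1$ and $u=\lambda\Gamma\star\kappa$. Write $1/w=(\pi\Lambda)^d\sum_J\prod_{j\in J}(x_j/\Lambda)^2$, and note that $|x_j|\le\Lambda$ on $B$. Plancherel's identity, Leibniz's rule and (4.3) give
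$$n\int\frac{(\varepsilon u+\alpha u\star g)^2}{w}\le Cn\Lambda^d\lambda^2\,\frac{(\varepsilon+h^\mu)^2}{R^2}\,\frac sR\le\frac{Ca^2(V\vee1)}{R\sigma_h^2}\le C. \tag{4.4}$$

$\mathbf{5^0}.$ *Reflection.* Fix $x\in B/2$, and let $\kappa$ be $1_B\Gamma(x-\cdot)$ normalized in $\mathbb L_2$. Put $\gamma=\int\kappa\,dW$ and $U'=U-2\gamma\lambda\,\Gamma\star\kappa$. Then $U'$ has the law of $U$, and $U(x)-U'(x)=2\gamma v(x)$.

With probability at least $\frac15$, both $U$ and $U'$ satisfy $\mathcal A$ and $1\le|\gamma|\le2$. By (4.4), the two samples then have bounded Kullback divergence. The two-point bound, averaged over the prior, gives for any estimator $f^*$
$$\mathbb E\big[1_{\mathcal A}\,\mathbb E_{w+U}|f^*(x)-w(x)-U(x)|^p\big]\ge c\,v^p(x).$$
Integrating over $B/2$ and using (4.1), we get $\phi_n(\alpha)\ge c\,\ell^{-2}aV^{1/p}$. ∎

### 4.2. Proof of Proposition 2

The idea is that a resonant wave concentrated on a small set has low complexity. A small family of tests can therefore detect it.

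$\mathbf{1^0}.$ *Decomposition.* Fix an even real Schwartz function $\varphi$ with $\varphi(0)=1$ and $\check\varphi$ supported in $\{1\le|u|\le2\}$. Fix an even real $\zeta$ as in Lemma 4, with $\zeta(ht)=1$ on $\Omega_h$. Let $R$ run over the powers of $2$ in $[1,n^2]$, and put
$$\check D_1=\zeta(ht)[1-\varphi(\theta)],\qquad \check D_R=\zeta(ht)[\varphi(R\theta/2)-\varphi(R\theta)],\quad R\ge2 .$$
Recall that $nV_h\ge\frac14$. Lemma 4, and interpolation with the $\mathbb L_2$-norm, give
$$\|D_R\|_\infty\vee\|D_R\|_\ell\le H_R:=CV_h^{-1}R^{-\frac{d+1}2},\qquad \sup_{u\in\mathcal U_h}\Big\|u-\sum_RD_R\star u\Big\|_\infty\le\frac Cn . \tag{4.5}$$
If $d=1$, then also $\|D_R\|_1\le C$.

Put $\check N_R=\check K_h\check D_R/m$, so that $N_R\star\mathfrak p=D_R\star f_h$. By (3.2), $|\check N_R|\le CR\varepsilon^{-1}(1+R|\theta|)^{-1}$. Hence
$$\|N_R\|_2^2\le CRn\sigma_h^2,\qquad \|\check N_R\|_\infty^2\le CR^2nV_h\sigma_h^2 . \tag{4.6}$$

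$\mathbf{2^0}.$ *The estimator.* Let $\mathcal S$ be the union of the balls of radius $n$ around the first $\lfloor n/2\rfloor$ observations. For $1\le k\le n/\ell^3$, let $\mathcal T_{R,k}$ consist of the functions
$$T=\operatorname{sgn}(F)\,1\{|F|>2^i\},\qquad F=\sum_{l=1}^k\pm D_R(\cdot-x_l).$$
Here $i$ is an integer with $|i|\le C_4\ell$, the $x_l\in n^{-C_4}\mathbb Z^d$ lie within distance $1$ of $\mathcal S$, and $C_4$ is large. The family has at most $n^{Ck}$ members.

We have $\langle D_R\star f_h,T\rangle=\mathbb E\langle N_R(\cdot-Z_1),T\rangle$. Estimate this mean from the remaining observations by $\hat y(T)$, the median of $\lceil k\ell^2\rceil$ block means.

Let $\bar f_h$ be the first element $u$ of a countable $\mathbb L_2$-dense subset of $\mathcal U_h$ that satisfies the following conditions, and $0$ if there is none.

(a) $\|u-\tilde f_h\|_*\le\ell^2s_h$. This is required only if $s_h\le1$.

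(b) $|u|\le\ell^2\sigma_h$ outside $\mathcal S$.

(c) $\|D_R\star u-n^{-1}\sum_iN_R(\cdot-Z_i)\|_\infty\le\ell^2\sigma_h\sqrt R$ for all $R$.

(d) $|\langle D_R\star u,T\rangle-\hat y(T)|\le\ell^2\sigma_hR\sqrt{kV_h}\,\|T\|_2$ for all $R$, $k$ and $T\in\mathcal T_{R,k}$.

We check that, w.o.p., $f_h$ satisfies these conditions with the right-hand sides halved. Condition (a) was verified in Section 3.3, and (c) follows from Lemma 3 and (4.6).

For (b), w.o.p. every unit lattice cube of $f$-mass at least $\ell^{3/2}/n$ is within bounded distance of one of the first $\lfloor n/2\rfloor$ observations. Since $|K_h(y)|\le CV_h^{-1}(1+|y|)^{-d-1}$, we get $|f_h|\le C\ell^{3/2}/(nV_h)\le C\ell^{3/2}\sigma_h$ outside $\mathcal S$.

For (d), recall that a median of $N$ block means has error at most $C(N\operatorname{Var}/n)^{1/2}$ with probability at least $1-e^{-cN}$. Here the variance is at most $Q\|\check N_R\|_\infty^2\|T\|_2^2$. Apply (4.6) and a union bound, conditionally on $\mathcal S$.

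$\mathbf{3^0}.$ *Reduction.* Work on this event, and put $e=\bar f_h-f_h\in2\mathcal U_h$. We may assume $\|e\|_p\ge1/n$. Take $a$ and $V$ from Lemma 2. Then $a^2(V\vee1)\preceq R_h\sigma_h^2$, by (a) if $s_h\le1$ and trivially otherwise. Since $(V/V_h)^{1/d}\ge R_h$ for $V\ge1$, the argument of Section 3.3 reduces the proposition to
$$a^2\preceq\sigma_h^2\,\big(1\vee V/V_h\big)^{1/d}. \tag{4.7}$$

Put $A=0$ if $d=1$, and $A=5/(2-p)$ otherwise. We may assume $a>2\ell^{A+2}\sigma_h$. By (4.5) and the pigeonhole principle, there is $R$ such that
$$|\{|D_R\star e|>a_1\}|\ge V_1,\qquad a_1=ca/\ell,\quad V_1=cV/\ell .$$
Condition (c) gives
$$a^2\preceq\sigma_h^2R . \tag{4.8}$$

If $d=1$, Hölder's inequality gives $a_1\le C(RV_h)^{-1/p}\|e\|_p$. So $R\preceq V/V_h$, and (4.7) follows. It also follows from (4.8) if $R^d\le V/V_h$. It remains to treat $d\ge2$, $p<2$ and $R^d>V/V_h$.

$\mathbf{4^0}.$ *A test that detects $e$.* Write $e=e'+e''$ with $e'=e\,1\{|e|>a\ell^{-A}\}$. By (b), $e'$ vanishes outside $\mathcal S$. From $\|e\|_p^p\le C\ell a^pV$ we obtain
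$$\|e'\|_1\preceq aV,\qquad \|D_R\star e''\|_2^2\le C\|e''\|_2^2\le C\ell^{-4}a^2V=o(a_1^2V_1). \tag{4.9}$$
So $|D_R\star e'|>\frac78a_1$ on a set of measure at least $V_1/2$. In particular, $a_1\le2\|e'\|_1H_R$.

Draw $x_1,\dots,x_k$ independently from the density $|e'|/\|e'\|_1$, and put
$$F=k^{-1}\|e'\|_1\sum_l\operatorname{sgn}e'(x_l)\,D_R(\cdot-x_l).$$
Then $\mathbb EF=D_R\star e'$. The space $\mathbb L_\ell$ has type $2$ with constant $C\sqrt\ell$. With (3.1) and (4.5), this gives
$$\mathbb E\|F-D_R\star e'\|_\infty\le C\|e'\|_1H_R\sqrt{\ell/k}.$$
Take
$$k=\big\lceil C\ell(\|e'\|_1H_R/a_1)^2\big\rceil\preceq(V/V_h)^2R^{-d-1}.$$
Some realization then has $\|F-D_R\star e'\|_\infty\le a_1/16$. By Bernstein's inequality, the error is at most $a_1/8$ after the $x_l$ are rounded to the grid.

Since $V\le C/a\le C/\sigma_h$, we have $V/V_h\le Cn$. Thus $k\preceq(V/V_h)^{1-1/d}$ is smaller than $n/\ell^3$. Hence, for some $\tau\in[a_1/4,a_1/2]$, the function $T=\operatorname{sgn}(F)1\{|F|>\tau\}$ belongs to $\mathcal T_{R,k}$.

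This function satisfies $\|T\|_2^2\ge V_1/2$ and $T\cdot(D_R\star e')\ge a_1T^2/8$. By (4.9),
$$\langle D_R\star e,T\rangle\ge a_1\|T\|_2^2/16 .$$
Comparison with (d) gives $a^2V\preceq\sigma_h^2R^2kV_h$, that is,
$$a^2\preceq\sigma_h^2\,(V/V_h)\,R^{1-d}.$$
Multiplying by the $(d-1)$th power of (4.8) yields $a^{2d}\preceq\sigma_h^{2d}V/V_h$. This proves (4.7). ∎

## 5. Appendix

### 5.1. Proof of Lemma 1

The claim is trivial if $|m|\ge c(\varepsilon+h^\mu)$ on $\Omega_h$. This inequality holds in three situations:

- the noise is sectorial;
- the noise is Gamma, $\alpha\ge\frac12$ and $h^\mu\notin[\varepsilon/C_1,C_1\varepsilon]$;
- the noise is Gamma, $\sum\mu_j\le2$ and $\alpha$ is bounded away from $1$, since then $|\vartheta|<\pi$ and compactness applies.

So let $g$ be Gamma, let $\varepsilon$ be small and let $h^\mu\asymp\varepsilon$. Then (3.2) holds on $\Omega_h$. We first prove the bound with $R_h$ in place of $G_h$, separately in each orthant. Let $h_k=\max_jh_j$. Note that $R_h\ge R_0$ if all $h_j>h_k/8$.

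Suppose that some $h_i\le h_k/8$, or that all $h_j>h_k/8$ and $t_it_k<0$ for some $i$. The Jacobian of $(t_i,t_k)\mapsto(\theta,\vartheta)$ has modulus
$$\frac{\mu_i\mu_k|t_i-t_k|}{(1+t_i^2)(1+t_k^2)}\asymp h_ih_k^2 .$$
On the relevant rectangle $\theta$ is strictly monotone in each variable. Its level sets are therefore arcs, and $\vartheta$ is strictly monotone along them. So the map is injective. By (3.2), the image of the sublevel set has area $O(\delta^2)$. Integrating over the other coordinates gives the bound $CR_h\delta^2/V_h$.

In the remaining case all $h_j>h_k/8$ and all $t_j$ have the same sign. The last sum in (3.3) then has modulus $\asymp1/R_h$. So the sublevel set is empty unless $\delta\ge c/R_h$. If it is not empty, it lies in $\{|\theta|\le C\delta\}$, which has measure at most $C\delta/V_h\le CR_h\delta^2/V_h$.

Finally, $R_h\asymp1$ if $R_h<R_0$. If $R_h\ge R_0$ and (1.1) fails, then (3.2) and (3.3) give $|m|\ge c\varepsilon$. ∎

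### 5.2. Proof of Lemma 2

As $\|e\|_1\le C$, the set $\{|e|\le cn^{-p/(p-1)}\}$ contributes at most half of $\|e\|_p^p$. The rest splits into $O(\ell)$ dyadic levels, and one of them provides $a$.

By Chebyshev's inequality and (3.1), $a(V\vee V_h)^{1/q}\le C\|u\|_q$ for all $q$. Taking $q=1,\infty,r_j$ gives admissibility. Finally, $a\le\|e\|_\infty$ and $a^2V\le\|e\|_2^2$. ∎

### 5.3. Proof of Lemma 3

Let $\xi$ be the centred sum, and put $S=n^{-1/2}\|M\|_2$. Then $\mathbb E\|\xi\|_2\le S$, and McDiarmid's inequality gives $\mathbb P(\|\xi\|_2>(1+x)S)\le e^{-x^2/2}$.

By (3.1), $\|M\|_\infty/n\le CS$. Since $\mathfrak p\le Q$, Rosenthal's inequality yields
$$\mathbb E\|\xi\|_\ell^\ell\le(C\ell)^\ell\Big[\int(n^{-1}M^2\star\mathfrak p)^{\ell/2}+n^{1-\ell}\|M\|_\ell^\ell\Big]\le(C'\ell S)^\ell .$$
Conclude by Markov's inequality and $\|\xi\|_\infty\le C\|\xi\|_\ell$. ∎

### 5.4. Proof of Lemma 4

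On $\mathcal O$, put
$$\theta_h(z)=\theta(z/h)=\text{const}-\tfrac12\sum_j\mu_j\ln(h_j^2+z_j^2).$$
Its derivatives are bounded and $|\partial_j\theta_h|\ge c$. Its Hessian is diagonal, with entries $\mu_j(z_j^2-h_j^2)/(z_j^2+h_j^2)^2\ge c$. So the principal curvatures of its level sets are bounded away from zero.

A smooth compactly supported density on a hypersurface with nonvanishing Gaussian curvature has Fourier transform $O((1+|y|)^{-(d-1)/2})$ (Stein, 1993, Ch. VIII, Theorem 1). Here the bound is uniform in $h$ and in the level, by compactness. It is trivial for $d=1$. Apply it, with the coarea formula, to
$$V_hD(hy)=(2\pi)^{-d}\int\zeta(z)\varphi(R\theta_h(z))e^{i\langle y,z\rangle}dz .$$
This gives the first bound with $N=0$. Multiplying by $y_j^N$ and integrating by parts produces integrals of the same form with factors at most $R^N$. This gives every $N$.

The second bound follows from the first when $|y|\ge cR$. When $|y|\le cR$, write $\varphi$ as a Fourier integral. The phases $\langle y,z\rangle+uR\theta_h(z)$, with $u$ in the support of $\check\varphi$, have gradient of size at least $c'R$ and higher derivatives $O(R)$. So the integral is $O(R^{-N})$ for every $N$. ∎
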